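\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}

\title{A Critical Spectral Gap for Opinion Dynamics with Increasing Self-Confidence on Changing Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Wang's opinion dynamics with increasing self-confidence, in which a fixed network with spectral gap $\nu$ drives the agents to the truth with convergence exponent $\nu$.
We let the network on $n$ agents change arbitrarily, assuming that at each step the links between learners are undirected and the gap is at least a fixed $\nu\in(0,1)$.
We prove that the error is $O(t^{-\eta})$, and that the best exponent $\eta$ has a phase transition at $\nu_c\approx0.238$.
For an explicit function $\gamma(\nu)$ that changes sign at $\nu_c$, one can take $\eta=\gamma(\nu)$ above $\nu_c$, $\eta=\Omega(1/\log n)$ at $\nu_c$, and $\eta=\Omega(n^{\gamma(\nu)})$ below $\nu_c$.
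These exponents are optimal up to factors $1+o(1)$, $(\log n)^{o(1)}$ and $n^{o(1)}$, respectively.
The matching examples are simple graphs when $\nu<1-1/\sqrt2$, and use parallel edges to the truth otherwise.
\end{abstract}

\section{Introduction}
In this paper, we determine how fast agents with increasing self-confidence learn the truth when their undirected social network changes arbitrarily and only a lower bound on its spectral gap is known.
The model is due to Wang~\cite{wang}.
The main theorem there states that a fixed graph with spectral gap $\nu>0$ gives an error of order $O(t^{-\nu})$; some directed graphs need an extra logarithmic factor, see Section~\ref{sec:disc}.
The results of~\cite{wang} on changing graphs do not involve the gap, and they need every learner to hear the truth directly.
We extend the spectral theorem to changing undirected graphs in Section~\ref{sec:upper}, and construct matching slow sequences in Section~\ref{sec:lower}.

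The rate is governed by one equation. For $0<\nu<1$, define $\theta>0$ by $\cosh\theta=1/(1-\nu)$, and let
\begin{equation}\label{eq:F}
F(\alpha)=\frac{\cosh((1-2\alpha)\theta)}{\cosh\theta}-1+\alpha .
\end{equation}
This function is strictly convex, with $F(0)=0$, $F(1)=1$ and $F(-\infty)=\infty$.
Counting multiplicity, it has exactly one zero besides $0$, which we call $\gamma(\nu)$, and $\gamma(\nu)<1$.
The function $\gamma$ is continuous, being the zero of the smooth function $F(\alpha)/\alpha$, whose derivative is positive.
Since $F'(0)=1-2\theta\tanh\theta$, the sign of $\gamma(\nu)$ is that of $\nu-\nu_c$, where the \emph{critical gap} $\nu_c\approx0.238$ is defined by
\[
2\theta\tanh\theta=1 .
\]
For example, $\gamma(1-2/\sqrt5)=-1$, $\gamma(1-1/\sqrt2)\approx0.169$, and $\gamma(1/2)=1/2$.

We prove that the worst convergence exponent $\Gamma_n(\nu)$ over all sequences of simple undirected graphs with $n$ agents and gap at least $\nu$ satisfies, as $n\to\infty$,
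\[
\Gamma_n(\nu)=
\begin{cases}
\gamma(\nu)+o(1) & \text{if } \nu_c<\nu<1-1/\sqrt2,\\
(\log n)^{-1+o(1)} & \text{if } \nu=\nu_c,\\
n^{\gamma(\nu)+o(1)} & \text{if } 0<\nu<\nu_c .
\end{cases}
\]
The rate $O(t^{-\gamma(\nu)})$ holds for all $\nu\in(\nu_c,1)$, and it is optimal on this whole range if parallel edges to the truth are allowed.
So a gap above $\nu_c$ guarantees an exponent that depends neither on the number of agents nor on their degrees, while a smaller gap guarantees an exponent that is inverse polynomial in $n$.
For directed graphs both statements are false.

\subsection{The Model}
There are $n$ agents with real opinions $x_1(t),\dots,x_n(t)$; vector opinions can be treated coordinatewise.
Agent $1$ is the truth, with $x_1(t)=0$, and the others are learners.
Let $a_{ij}(t)$ be the number of edges from learner $i$ to agent $j$ in the graph $G(t)$, and let $d_i(t)=\sum_ja_{ij}(t)$.
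Starting from $w_i(0)=0$, learner $i$ updates its opinion and its self-confidence by
\begin{equation}\label{eq:model}
x_i(t+1)=\frac{w_i(t)x_i(t)+\sum_ja_{ij}(t)x_j(t)}{w_i(t)+d_i(t)},\qquad w_i(t+1)=w_i(t)+d_i(t).
\end{equation}
It does not move if the denominator is zero.
A graph is \emph{simple} if all $a_{ij}\in\{0,1\}$, which is the setting of~\cite{wang}.
Parallel edges to the truth amount to several static agents holding the same opinion.
A graph is \emph{undirected} if $a_{ij}=a_{ji}$ for all learners $i,j$.
As an intermediate tool, we also use graphs with nonnegative real weights $a_{ij}$.

\subsection{Relation to Learning without Recall}
The rule \eqref{eq:model} describes the expected beliefs in the Gaussian case of learning without recall~\cite{rj,wc}.
For periodic sequences in which every learner hears the truth in each period, Wang~\cite{wang} obtains the exponent $1/d_{\max}$, where $d_{\max}$ is the largest total degree over a period.
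Wang and Chazelle~\cite{wc} (see also~\cite{cw}) remove periodicity.
If every learner hears the truth once every $T$ steps and all degrees are at most $d$, they obtain any exponent below $1/(dT)$.

Our theorem allows learners who never hear the truth. When both results apply, either exponent can be the larger.
For instance, let all learners hear the truth at every step and form a star whose center changes arbitrarily.
The exponent from~\cite{wc} is about $1/n$.
The gap exceeds $1-1/\sqrt2$, so Theorem~\ref{th:main} gives $O(t^{-1/6})$ for every $n$.
The recent results of~\cite{oukaci} on time-varying trust assume a fixed graph and weights on neighbors that are much larger than $1/t$, which excludes \eqref{eq:model}.

\subsection{Relation to Averaging and Random Walks on Dynamic Graphs}
Bounds for a fixed undirected graph tend to survive rewiring as long as the degrees, or the stationary distribution, stay fixed.
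This is known for averaging~\cite{ot}, random walks~\cite{akl,sz}, and the voter model~\cite{adl}.
When degrees fluctuate, averaging and random walks can become exponentially slow~\cite{akl,ot,sz}.
We impose no condition on degree fluctuations.
Our slow examples borrow two ideas from this literature: agents rotate through the positions of one fixed graph~\cite{akl,ot}, and consecutive layers have degrees in a constant ratio~\cite{sz}.

\subsection{Relation to Hardy's Inequality and Entropy Bounds}
By \eqref{eq:model}, an opinion is the running mean of all signals received so far.
Our Lyapunov function $\sum_iw_ix_i^p$ comes from the classical proof of Hardy's inequality for running means~\cite{hlp}.
We control it by Lemma~\ref{lem:tangent}, an inequality of Stroock--Varopoulos type (compare~\cite{mos}).
That lemma is a power version of the entropy bound of Gou\"ezel, Math\'eus and Maucourant~\cite{gmm}, and its proof follows their method of symmetrization and convexity, which builds on work of Ledrappier.
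Their lower bound for the entropy of a symmetric random walk with spectral radius $1-\nu$ is precisely $2\theta\tanh\theta$, the quantity that defines $\nu_c$.

\subsection{Dynamics in Matrix Form}
Let $B=(a_{ij})_{i,j\ge2}$, $E=\mathrm{diag}(d_i)_{i\ge2}$ and $W=\mathrm{diag}(w_i)_{i\ge2}$.
We write $\xi$ for the all-one vector, $\|\cdot\|$ for the infinity norm, and $\rho(\cdot)$ for the spectral radius.
The vector $\tilde x$ of the learners' opinions obeys
\[
\tilde x(t+1)=\big(I-W(t+1)^{-1}(E(t)-B(t))\big)\tilde x(t).
\]
This matrix is substochastic, so $\|x(t)\|$ never increases.

As in~\cite{wang}, the \emph{spectral gap} of a graph in which all $d_i>0$ is $1-\rho(E^{-1}B)$.
It is positive exactly when every learner has a path to the truth.
An undirected graph has gap at least $\nu$ if and only if
\begin{equation}\label{eq:gap}
f^\top Bf\le(1-\nu)f^\top Ef\qquad\text{for all } f .
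\end{equation}
If such a graph has at most $m$ edges to the truth, then $f=\xi$ gives
\begin{equation}\label{eq:vol}
\sum_{i\ge2}d_i\le m/\nu .
\end{equation}

It is convenient to work in continuous time.
Given piecewise constant weights $a_{ij}(t)$ for real $t>0$, the associated \emph{flow} is
\begin{equation}\label{eq:flow}
w_i\dot x_i=\sum_ja_{ij}(x_j-x_i),\qquad w_i(t)=\int_0^td_i(s)\,ds,\qquad x_1=0 .
\end{equation}
Let $\Psi(t,s)$ be the substochastic matrix that maps $\tilde x(s)$ to $\tilde x(t)$ under the flow.
For a graph sequence and an integer $T\ge1$, the \emph{window sums} are $\bar G_k=G(kT)+\dots+G(kT+T-1)$, with edge multiplicities added.

\begin{lemma}\label{lem:transfer}
Suppose that the learners' degrees in the window sums are bounded and at least $1$.
Consider the flow that uses $\bar G_k$ during $[k,k+1)$.
If $\|\Psi(t,s)\|\le C(s/t)^\eta$ for all $t\ge s\ge1$, where $\eta>0$, then the system \eqref{eq:model} satisfies $\|x(t)\|=O(t^{-\eta})$.
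\end{lemma}

\begin{proof}
The self-confidence matrix of the flow at time $k\ge1$ equals that of the discrete system at time $kT$. Call it $\bar W_k$.
Its diagonal entries are at least $k$ and change by $O(1)$ during the window.
Hence $\Psi(k+1,k)$ and the discrete transition matrix of the window are both equal to $I-\bar W_k^{-1}(\bar E_k-\bar B_k)+O(k^{-2})$.
So $z_k=\tilde x(kT)$ satisfies $z_{k+1}=(\Psi(k+1,k)+R_k)z_k$ with $\|R_k\|=O(k^{-2})$.
Variation of constants gives
\[
k^\eta\|z_k\|\le C\|z_1\|+2^\eta C\sum_{j=1}^{k-1}\|R_j\|\,j^\eta\|z_j\| .
\]
Since $\sum_j\|R_j\|<\infty$, the discrete Gronwall inequality shows that $k^\eta\|z_k\|$ is bounded.
Monotonicity of $\|x(t)\|$ covers the times inside the windows.
\end{proof}

\section{Truth Seeking in Changing Social Networks}\label{sec:upper}
In this section, the graphs are undirected with gap at least $\nu$, and otherwise arbitrary.
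If the degrees do not change, the usual quadratic argument~\cite{ot,sz} applies: $w_i=td_i$ along the flow, and \eqref{eq:gap} gives
\begin{equation}\label{eq:quadratic}
\frac{d}{dt}\,\tilde x^\top E\tilde x=-\frac2t\,\tilde x^\top(E-B)\tilde x\le-\frac{2\nu}t\,\tilde x^\top E\tilde x .
\end{equation}
When the degrees change, we weight each learner by its current self-confidence instead.
If $y_i>0$ and $w_i\dot y_i=\sum_ja_{ij}(y_j-y_i)$, then for every $p\neq0$,
\begin{equation}\label{eq:hardy}
\frac{d}{dt}\big(w_iy_i^p\big)=p\Big(\sum_ja_{ij}y_i^{p-1}y_j-\Big(1-\frac1p\Big)d_iy_i^p\Big).
\end{equation}
The right side involves the current graph only, and not the history stored in $w_i$.
If $p>0$ and $\sum_iw_ix_i^p$ does not increase, then $x_i=O(t^{-1/p})$ because $w_i\ge t$.
The right choice is $p=1/\gamma(\nu)$, even when this number is negative.

\begin{theorem}\label{th:main}
Let $0<\nu<1$, $m\ge2$ and $T\ge1$.
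Suppose that every window sum $\bar G_k$ is undirected, has spectral gap at least $\nu$, and has at most $m$ edges to the truth.
Then $\|x(t)\|=O(t^{-\eta})$, where
\[
\eta=
\begin{cases}
\gamma(\nu) & \text{if } \nu>\nu_c,\\
c/\log m & \text{if } \nu=\nu_c,\\
c\,m^{\gamma(\nu)} & \text{if } \nu<\nu_c,
\end{cases}
\]
and $c>0$ depends only on $\nu$.
If the degrees in $\bar G_k$ do not depend on $k$, one may take $\eta=\nu$.
\end{theorem}

For simple graphs one can always take $m=nT$.
When $T>1$, the individual graphs may be disconnected.
The constant in the $O$ depends only on $\nu,m,T$ and $\|x(0)\|$, and the graphs may be chosen in response to the opinions.
The proof rests on the following inequality.

\begin{lemma}\label{lem:tangent}
Let $\nu\ne\nu_c$, and put $\gamma=\gamma(\nu)$, $p=1/\gamma$, $\kappa=|1-2\gamma|$ and $\sigma=\kappa\sinh(\kappa\theta)/\sinh\theta$.
In an undirected graph with gap at least $\nu$, all positive numbers $y_2,\dots,y_n$ satisfy
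\[
p\Big(\sum_{i,j\ge2}a_{ij}y_i^{p-1}y_j-(1-\gamma)\sum_{i\ge2}d_iy_i^p+\sigma\sum_{i\ge2}a_{i1}y_i^p\Big)\le0 .
\]
\end{lemma}

\begin{proof}
Define $\phi$ on $[1,\infty)$ by $\phi(\cosh u)=\cosh\kappa u$, so that $\phi'(\cosh u)=\kappa\sinh(\kappa u)/\sinh u$.
Because $u\coth u$ increases for $u>0$, the function $\phi$ is concave if $\kappa<1$ and convex if $\kappa>1$.
Its tangent at $\cosh\theta$ is $s\mapsto\mu+\sigma s$ for some $\mu$, and $F(\gamma)=0$ gives
\begin{equation}\label{eq:touch}
\mu(1-\nu)+\sigma=\frac{\cosh\kappa\theta}{\cosh\theta}=1-\gamma .
\end{equation}

Suppose that $\gamma>0$. Then $\kappa<1$, $\sigma<1$, and $\cosh\kappa u\le\mu+\sigma\cosh u$ for all $u$.
Taking $u=0$ shows that $\mu>0$.
Put $f_i=y_i^{p/2}$ and $u_{ij}=\log(f_i/f_j)$, so that $y_i^{p-1}y_j=f_if_je^{(1-2\gamma)u_{ij}}$.
By the symmetry of $B$ and then by \eqref{eq:gap},
\begin{align*}
\sum_{i,j\ge2}a_{ij}y_i^{p-1}y_j
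&=\sum_{i,j\ge2}a_{ij}f_if_j\cosh\kappa u_{ij}
\le\sum_{i,j\ge2}a_{ij}\Big(\mu f_if_j+\sigma\frac{f_i^2+f_j^2}2\Big)\\
&\le\mu(1-\nu)\sum_{i\ge2}d_if_i^2+\sigma\sum_{i\ge2}(d_i-a_{i1})f_i^2 .
\end{align*}
Together with \eqref{eq:touch}, this is the claim.

If $\gamma<0$, then $\kappa>1$, $\sigma>1$, and $\cosh\kappa u\ge\mu+\sigma\cosh u$, so $\mu<0$.
Both inequalities in the last display are reversed, and the claim follows because $p<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:transfer}, it suffices to bound $\|\Psi(t,s)\|$ for the flow of the window sums.
Fix $s\ge1$ and let $\tilde x(t)=\Psi(t,s)\xi$.
This vector is positive, and its norm is $\|\Psi(t,s)\|$.
We have $w_i(t)\ge t$, and \eqref{eq:vol} gives $\sum_iw_i(s)\le ms/\nu$.
The last assertion of the theorem follows from \eqref{eq:quadratic}. We treat the three cases in turn.

\smallskip\noindent\emph{Case $\nu>\nu_c$.}
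Let $p=1/\gamma$ and $V=\sum_{i\ge2}w_ix_i^p$.
Since $x_1=0$ and $\sigma\ge0$, identity \eqref{eq:hardy} and Lemma~\ref{lem:tangent} give $\dot V\le0$.
Hence $t\,x_i(t)^p\le V(s)\le ms/\nu$, that is,
\[
\|\Psi(t,s)\|\le(m/\nu)^\gamma(s/t)^\gamma .
\]

\smallskip\noindent\emph{Case $\nu<\nu_c$.}
Let $\beta=-\gamma>0$ and $p=-1/\beta$, and set
\begin{equation}\label{eq:eta}
K=\max\Big\{\frac{4\sigma^{1+1/\beta}}\beta,\ \frac{2^{1+1/\beta}}\nu\Big\},\qquad\eta=\frac\beta4(Km)^{-\beta}.
\end{equation}
Define $y_i(t)=1-\frac12(t/s)^\eta x_i(t)$ for all agents. Then $y_1=1$, and the learners satisfy $y_i(s)=1/2$ and
\[
w_i\dot y_i=\sum_ja_{ij}(y_j-y_i)-\frac\eta t\,w_i(1-y_i).
\]
We show that $y$ stays positive, using $V=\sum_{i\ge2}w_iy_i^p$ as a barrier.
Initially $V(s)\le2^{1/\beta}ms/\nu\le Kms/2$.
Let $[s,t^*)$ be the maximal interval on which $y>0$ and $V(t)<Kmt$.
On this interval $y_i^p\le V/t<Km$, so $y_i\ge(Km)^{-\beta}$.
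By \eqref{eq:hardy}, with the extra term included, and Lemma~\ref{lem:tangent},
\[
\dot V\le\frac1\beta\sum_{i\ge2}a_{i1}y_i^p\Big(\sigma-\frac1{y_i}\Big)+\frac\eta{\beta t}\sum_{i\ge2}w_iy_i^{p-1}.
\]
A term of the first sum is positive only if $1/y_i<\sigma$, and it is then at most $a_{i1}\sigma^{1+1/\beta}$. Therefore
\[
\dot V\le\frac{m\sigma^{1+1/\beta}}\beta+\frac{\eta(Km)^\beta}\beta\cdot\frac Vt\le\frac{Km}4+\frac{Km}4 .
\]
Thus $V(t)\le Kmt/2$ and $y_i\ge(Km)^{-\beta}$ throughout $[s,t^*)$, which forces $t^*=\infty$.
Positivity of $y$ means that $\|\Psi(t,s)\|\le2(s/t)^\eta$.

\smallskip\noindent\emph{Case $\nu=\nu_c$.}
Put $\beta=|\gamma(\nu_c/2)|\log2/\log m$.
By continuity, $\gamma(\nu')=-\beta$ for some $\nu'\in[\nu_c/2,\nu_c)$, and we apply the previous case with $\nu'$.
On this range of $\nu'$, the number
$K^\beta=\max\{(4/\beta)^\beta\sigma^{1+\beta},\,2^{1+\beta}(\nu')^{-\beta}\}$
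is bounded, and $m^\beta$ is a constant. So \eqref{eq:eta} gives $\eta\ge c/\log m$.
\end{proof}

\section{Slow Graph Sequences}\label{sec:lower}
In this section, we show that the three exponents of Theorem~\ref{th:main} cannot be substantially improved, even for $T=1$.
Let $\Gamma_n(\nu)$ be the infimum of
\[
\liminf_{t\to\infty}\frac{-\log\|x(t)\|}{\log t}
\]
over all initial opinions and all sequences of simple undirected graphs on $n$ agents, each with gap at least $\nu$.
It is nonincreasing in $n$, since one can add learners who listen only to the truth.

\begin{theorem}\label{th:tight}
Fix $\nu$ and let $n\to\infty$.
\begin{enumerate}
\item[(a)] If $\nu_c<\nu<1-1/\sqrt2$, then $\gamma(\nu)\le\Gamma_n(\nu)\le\gamma(\nu)+O\big((\log\log n)^2/\log n\big)$.
\item[(b)] If $\nu=\nu_c$, then $\Omega(1/\log n)\le\Gamma_n(\nu)\le O\big((\log\log n)^2/\log n\big)$.
\item[(c)] If $0<\nu<\nu_c$, then $\Gamma_n(\nu)=n^{\gamma(\nu)+o(1)}$.
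\end{enumerate}
If parallel edges to the truth are allowed, with multiplicities bounded along each sequence, then (a) holds for all $\nu_c<\nu<1$.
\end{theorem}

The lower bounds on $\Gamma_n(\nu)$ follow from Theorem~\ref{th:main}.
For the upper bounds, we build slow flows on weighted graphs and convert them into graph sequences.

\subsection{The Backward Walk}
The flow \eqref{eq:flow} is the Kolmogorov equation of a walker that moves backward in time.
At learner $i$ and time $t$, it jumps to $j$ at rate $a_{ij}(t)/w_i(t)$, and it is killed when it reaches the truth.
Started from $i$ at time $t$, it survives until time $s<t$ with probability $(\Psi(t,s)\xi)_i$.
It makes no jump in that interval with probability $w_i(s)/w_i(t)$.

Call a weighted undirected network \emph{self-similar} if, for some $R>1$, we have $a_{ij}(Rt)=a_{ij}(t)$ for all $t>0$, with finitely many switches in $[1,R]$.
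We also require that all degrees are positive, that two learners are adjacent at every time, and that the edges appearing over time connect the learners.

\begin{lemma}\label{lem:similar}
Suppose that a self-similar network satisfies $\|\Psi(1,s)\|=\Omega(s^\eta)$ as $s\to0$.
Run \eqref{eq:model} with its weights at the integer times $t\ge1$, with $G(0)=G(1)$ and $\tilde x(0)=\xi$.
Then $\|x(t)\|\ge t^{-\eta-o(1)}$.
\end{lemma}

\begin{proof}
We have $w_i(Rt)=Rw_i(t)$, hence $\Psi(Rt,Rs)=\Psi(t,s)$.
Let $M=\Psi(R,1)$. Since $M^k=\Psi(1,R^{-k})$, we get $\rho(M)\ge R^{-\eta}$.
The matrix $M$ is irreducible, because the walker can make a single jump along any edge that appears in a period.
Let $v>0$ be its Perron vector.

There are $O(\log t)$ switches in $[1,t]$, so the discrete and continuous self-confidences differ by $O(\log t)$, while both are of order $t$.
The discrete step at time $t$ therefore differs from $\Psi(t+1,t)$ by $O(t^{-2}\log t)$, or by $O(1/t)$ if the step contains a switch.
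All these matrices have norm at most $1$.
So the discrete transition matrix $M_k$ from time $\lceil R^k\rceil$ to time $\lceil R^{k+1}\rceil$ tends to $M$, and $M_kv\ge(1-o(1))R^{-\eta}v$.

The vector $\tilde x(1)$ is nonnegative and nonzero.
From then on, positive opinions stay positive and spread along edges, so eventually $\tilde x$ dominates a positive multiple of $v$.
The claim follows by iteration and the monotonicity of $\|x(t)\|$.
\end{proof}

The next lemma removes the weights.
Note that multiplying all weights by one constant changes neither the opinions nor the gap.

\begin{lemma}\label{lem:simple}
Consider a sequence of weighted undirected graphs without loops, with gaps at least $\nu+\zeta$ for some $\zeta>0$, in which the total weight of the edges to the truth is constant.
Suppose that $S$ and $s_2,\dots,s_n$ are positive integers with $a_{ij}(t)/s_i\in\{0,1,\dots,S\}$ for all $i\ge2$, $j$ and $t$.
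Then there is a sequence of undirected graphs with gaps at least $\nu$, on $O(S^2\zeta^{-1}\sum_is_i)$ agents, whose error from all-one initial opinions is at all times at least that of the weighted sequence.
Its only parallel edges lead to the truth, and it is simple if $\nu<1-1/\sqrt2$.
The constant in the $O$ depends only on $\nu$.
\end{lemma}

\begin{proof}
Replace learner $i$ by a class of $Ss_i$ agents.
Join classes $i$ and $j$ by a simple bipartite graph with degrees $a_{ij}/s_i$ on the first side and $a_{ij}/s_j$ on the second.
Such a graph exists, since both sides count $Sa_{ij}$ edges and no degree exceeds the size of the opposite class.
Give each agent of class $i$ exactly $a_{i1}/s_i$ edges to the truth.
Opinions that are constant on classes evolve as in the weighted sequence.
The norms $\|(E^{-1}B)^k\xi\|$ are also unchanged, and hence so is the gap.

Now suppose that $\rho:=1-\nu>1/\sqrt2$.
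There is a constant number of edges to the truth, at most $S^2\sum_is_i$.
Add that many stars of new learners, each with $Q$ leaves, and link every leaf to the truth.
At each time, replace every old edge to the truth by an undirected edge to the center of its own star.
The graphs are now simple.
The old agents keep their degrees and hear nonnegative opinions in place of $0$, so by induction their opinions are at least as large as before.

To check \eqref{eq:gap}, bound the new edges by
\[
2f_if_{\rm center}\le\zeta f_i^2+\frac{f_{\rm center}^2}\zeta,\qquad
2f_{\rm center}f_{\rm leaf}\le\frac{f_{\rm center}^2}{2\rho}+2\rho f_{\rm leaf}^2 .
\]
The total coefficient of $f_i^2$ is at most $(\rho-\zeta)d_i+\zeta d_i$ for an old agent, and it is $2\rho$ for a leaf, whose degree is $2$.
For a center it is $1/\zeta+Q/(2\rho)$.
Since $\rho>1/(2\rho)$, this is at most $\rho(Q+1)$ for some $Q=O(1/\zeta)$.
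\end{proof}

\subsection{The Conveyor}
Both constructions use the same building block.
A \emph{conveyor} has real parameters $q,\lambda>1$ and $\delta>0$, and integer parameters $\ell\ge3$ and $H\ge1$.
Put $N=\ell+H$ and $r=\lambda q$.
The conveyor consists of $N$ learners attached to two terminals, called top and bottom.
During the phase $[\lambda^k,\lambda^{k+1})$, $k\in\mathbb Z$, its $i$-th learner occupies the position $h\in\{1,\dots,N\}$ with $h\equiv i+k\pmod N$.
The edges are as follows.
\begin{itemize}
\item The top terminal, the positions $1,\dots,\ell$ and the bottom terminal form a path, with edge weights $1,q,\dots,q^\ell$ in this order.
\item Each of the other $H$ positions is \emph{idle}, and has a single edge, of weight $\delta$, to the top terminal.
\end{itemize}
The weights are invariant under $t\mapsto\lambda^Nt$.

We first bound the contribution of the path to \eqref{eq:gap}.
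Put $\rho_q=2\sqrt q/(q+1)$. This decreases in $q$, and it equals $1-\nu$ at $q_\nu=e^{2\theta}$.
For a path edge with upper end $i$ and lower end $j$, use $2f_if_j\le q^{-1/2}f_i^2+q^{1/2}f_j^2$, with $f=0$ at the truth.
A vertex whose upper edge has weight $a'\ge0$ and whose lower edge has weight $a\ge qa'$ then receives the coefficient
\begin{equation}\label{eq:path}
q^{1/2}a'+q^{-1/2}a\le\rho_q(a'+a).
\end{equation}

We next compute the self-confidences. Let $c_0=(q+1)(\lambda-1)/(r-1)$.
Rescaling time by $\lambda$ permutes the learners.
So there is one number $u>0$ such that any learner entering position $1$ at a time $\tau$ has self-confidence $c_0u\tau$.
While this learner is in position $h\le\ell$, give it the coordinate
\[
Z=r^{h-1}\Big(1+\frac{r-1}{\lambda-1}\Big(\frac t{\tau\lambda^{h-1}}-1\Big)\Big).
\]
The coordinate grows continuously from $1$ to $r^\ell$, and at any moment the coordinates of consecutive positions differ by the factor $r$.
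The degree in position $h$ is $(q+1)q^{h-1}=c_0\tau\dot Z$, so $w=c_0\tau(Z-1+u)$.
The learner then gains $\delta\tau\lambda^\ell(\lambda^H-1)$ while idle, and re-enters position $1$ at time $\tau\lambda^N$. Hence
\begin{equation}\label{eq:u}
u(\lambda^N-1)=r^\ell-1+\delta\lambda^\ell(\lambda^H-1)/c_0 .
\end{equation}
The backward walker crosses a whole idle stretch without jumping with probability
\begin{equation}\label{eq:eps}
\varepsilon=\frac{r^\ell-1+u}{u\lambda^N}.
\end{equation}
In that case it arrives on the path at $Z=r^\ell$. Otherwise it jumps to the top terminal.

Finally we describe the walker on the path.
Make the deterministic time change under which $\log Z$ decreases at unit speed between jumps.
The walker then jumps at the bounded rate $\omega(Z)=Z/(Z-1+u)$.
A jump multiplies $Z$ by $r$ with probability $q/(q+1)$, and divides it by $r$ otherwise.
The generator $\mathcal L$ of this process satisfies
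\begin{equation}\label{eq:gen}
\mathcal LZ^{-\alpha}=\big(\alpha+\omega(Z)J(\alpha)\big)Z^{-\alpha},\qquad J(\alpha)=\frac{r^\alpha+qr^{-\alpha}}{q+1}-1 .
\end{equation}
Almost surely the walker leaves the path, in one of three ways.
It jumps above $r^\ell$ to the bottom terminal, jumps below $1$ to the top terminal, or drifts to $Z=1$ and begins an idle stretch.
The link with Section~\ref{sec:upper} is that $\alpha+J(\alpha)=F(\alpha)$ when $q=r=q_\nu$.

\subsection{Gap at or above the Critical Value}
\begin{proof}[Proof of Theorem~\ref{th:tight}(a), (b) and the last assertion]
Let $\nu_c\le\nu<1$ and $\gamma=\gamma(\nu)\ge0$. Constants in this proof depend only on $\nu$.
Take one conveyor, with the truth as both terminals.
For large $\ell$, let $H=\ell^2$ and $\delta=\ell^{-2}$, and let $q$ be a multiple of $1/\ell$ in $[q_\nu+1/\ell,\,q_\nu+2/\ell]$.
By \eqref{eq:path}, the gap is at least $1-\rho_q=\nu+\Omega(1/\ell)$.

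We choose $\lambda$ so that $u=1$. By \eqref{eq:u}, this means
\[
\delta=c_0\,\frac{\lambda^H-q^\ell}{\lambda^H-1}.
\]
The right side vanishes when $\lambda^H=q^\ell$, and it is at least $c_0/2=\Omega(1/\ell)$ when $\lambda^H=2q^\ell$.
So there is a solution in between.
For it, $r=q_\nu+O(1/\ell)$, $\omega\equiv1$, and $\varepsilon=q^\ell/\lambda^H\ge1/2$.

The function $(\alpha+J(\alpha))/\alpha$ is smooth in $(\alpha,q,r)$, also at $\alpha=0$.
At $(\gamma,q_\nu,q_\nu)$ it vanishes, and its derivative in $\alpha$ is $\int_0^1sF''(s\gamma)\,ds>0$.
Hence $\alpha=\gamma+C/\ell$ satisfies $\alpha+J(\alpha)\ge0$ for a suitable constant $C\ge1$ and all large $\ell$.
By \eqref{eq:gen}, $Z^{-\alpha}$ is then a submartingale on the path.

Start the walker at $Z=r^\ell$, and consider the following four events in succession.
\begin{enumerate}
\item It drifts to $r^{\ell-1}$ without jumping. This has probability $1/r$.
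\item It reaches $[1,r]$ before it jumps to the bottom terminal. No other exit is possible before then, so by optional stopping this has probability at least $r^{-\alpha(\ell-1)}-r^{-\alpha\ell}$.
\item It drifts to $Z=1$ without jumping. This has probability at least $1/r$.
\item It crosses the idle stretch. This has probability at least $1/2$.
\end{enumerate}
So, with probability at least $\chi=(r^\alpha-1)r^{-\alpha\ell}/(2r^2)$, the walker returns alive to $Z=r^\ell$.
The time has meanwhile been divided by at least $\lambda^H\ge q^\ell$.
Repeating this gives $\|\Psi(1,q^{-k\ell})\|\ge\chi^k$ for all $k$.
Since $r^\alpha-1=\Omega(1/\ell)$, Lemma~\ref{lem:similar} applies with
\[
\eta=\frac{\log(1/\chi)}{\ell\log q}=\gamma+O\Big(\frac{\log\ell}\ell\Big).
\]

After multiplication by $\ell^\ell$, all weights are integers not exceeding $S=(q\ell)^\ell$.
Lemma~\ref{lem:simple}, with $s_i=1$ and $\zeta=\Omega(1/\ell)$, gives a graph sequence on $e^{O(\ell\log\ell)}$ agents, which is simple if $\nu<1-1/\sqrt2$.
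With $n$ agents available we can take $\ell=\Theta(\log n/\log\log n)$, and this gives the stated upper bounds.
\end{proof}

\subsection{Gap below the Critical Value}
When $\nu<\nu_c$, a conveyor carries the walker upward faster than its jumps take it downward.
We put many conveyors in series, so that the walker rarely reaches the truth.

\begin{proof}[Proof of Theorem~\ref{th:tight}(c)]
Fix $0<\beta<-\gamma(\nu)$. It suffices to prove that $\Gamma_n(\nu)=O(n^{-\beta})$.
Since $F(-\beta)<0$, we can fix a rational $q>q_\nu$ and a real $\lambda>1$ with $J(-\beta)<\beta$.
Let $\ell$ be large, and let $\delta=H^{-2}$.
As $H\to\infty$ with $\ell$ fixed, \eqref{eq:u} shows that $u\to0$ and $u\lambda^N\to\infty$, so $\varepsilon\to0$ by \eqref{eq:eps}.
Choose $H$ such that
\begin{equation}\label{eq:H}
\varepsilon\le r^{-\beta\ell},\qquad\frac1H\le r^{-\beta\ell},\qquad\rho_q+\frac1{H\rho_q}<1-\nu .
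\end{equation}
The constants $C$, $C_1$ and $c_1$ below depend only on $\beta$, $q$ and $\lambda$.

\smallskip\noindent\emph{One conveyor.}
Since $\omega(Z)\le Z/(Z-1)$, there is a $Z_0$, independent of $\ell$ and $H$, such that $\omega(Z)J(-\beta)\le\beta$ for $Z\ge Z_0$.
Also $J(1)=(r-1)(r-q)/(r(q+1))>0$.
Put $C=\beta Z_0^{\beta+1}/J(1)$ and $g(Z)=Z^\beta+C(r-1/Z)$. By \eqref{eq:gen},
\[
\mathcal Lg=\big(\omega J(-\beta)-\beta\big)Z^\beta-C\,\frac{1+\omega J(1)}Z\le0 .
\]
Indeed, for $Z\ge Z_0$ both terms are nonpositive, and for $Z\le Z_0$ we have $J(-\beta)Z^\beta\le CJ(1)/Z$.
Moreover $Z^\beta\le g(Z)\le Z^\beta+Cr$ for $Z\ge1/r$.
By optional stopping, a walker started at $Z$ leaves the path through the bottom with probability at most $(Z^\beta+Cr)r^{-\beta\ell}$.
If it leaves into an idle stretch, it goes on to the top terminal with probability $1-\varepsilon$.
So it reaches a terminal almost surely, and
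\begin{equation}\label{eq:cross}
\mathbb P_Z[\text{the first terminal reached is the bottom}]\le(Z^\beta+Cr+1)\,r^{-\beta\ell}.
\end{equation}

\smallskip\noindent\emph{The chain.}
Let $b=\lceil q^{\ell+1}\rceil$ and $L\ge1$.
Take additional learners called hubs $0,\dots,L-1$, and let hub $L$ be the truth.
For $0\le j<L$, insert a conveyor with top terminal hub $j$ and bottom terminal hub $j+1$, and multiply its weights by $b^j$.
At each time, the paths join into one path whose consecutive weights grow by a factor of at least $q$, so \eqref{eq:path} applies.
For an idle edge use $2f_if_{\rm hub}\le\rho_qf_i^2+f_{\rm hub}^2/\rho_q$.
The idle edges at hub $j$ have total weight $b^j/H$, and the degree of this hub is at least $b^j$.
By \eqref{eq:H}, all gaps are therefore at least $\nu+\zeta$, with $\zeta>0$ independent of $L$.

An \emph{excursion} lasts from a jump off a hub until the next arrival at a hub.
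Let $p_+$ and $p_-$ be the probabilities that an excursion from hub $j$ ends at hub $j+1$ and at hub $j-1$.
To reach hub $j+1$, the walker must jump either to position $1$, where $Z\le r$, or to an idle learner, which has probability at most $1/H$.
So \eqref{eq:H} and \eqref{eq:cross} give
\[
p_+\le C_1r^{-\beta\ell}.
\]
If $j\ge1$, the walker jumps to position $\ell$ of the conveyor above with probability at least $1/(3q+3)$.
For large $\ell$, it then drifts to $Z=r^{\ell-1}$ with probability at least $(r^{\ell-1}-1+u)/(r^\ell-1+u)\ge1/(2r)$.
From there, by \eqref{eq:cross}, it reaches hub $j-1$ first with probability at least $(1-r^{-\beta})/2$. Hence
\[
p_-\ge c_1\qquad(j\ge1)
\]
for some $c_1\in(0,1)$. Both bounds hold whatever the time of departure.

\smallskip\noindent\emph{Survival.}
Let $\Lambda=c_1r^{\beta\ell}/C_1$, which is at least $2$ for large $\ell$, and let $\psi(j)=1-\Lambda^{j-L}$.
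The expected change of $\psi$ over an excursion from hub $j$ is
\[
-\Lambda^{j-L}(\Lambda-1)(p_+-p_-/\Lambda).
\]
This is nonnegative for $1\le j<L$.
For $j=0$, where $p_-=0$, it is at least $-\Lambda^{-L}\ge-2\Lambda^{-L}\psi(0)$.
Since $\psi\le1$, $\psi(L)=0$ and $\psi(0)\ge1/2$, a walker started at hub $0$ survives its first $k$ excursions with probability at least $\frac12(1-2\Lambda^{-L})^k$.

A hub has constant degree, so the walker leaves it at rate $1/t$.
We may thus generate the successive holding times at hubs, measured in $\log t$, from a separate sequence of independent exponential variables of mean $1$.
The last bound remains valid given this sequence, because the bounds on $p_\pm$ are uniform in the departure time.
Between times $1$ and $s<1$, the number of excursions begun is at most the number of partial sums of the sequence below $\log(1/s)$.
That number is Poisson with mean $\log(1/s)$, and averaging over it gives
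\[
\|\Psi(1,s)\|\ge\tfrac12\,s^{2\Lambda^{-L}} .
\]
So Lemma~\ref{lem:similar} applies with $\eta=2\Lambda^{-L}$.

\smallskip\noindent\emph{Counting agents.}
Put $s_i=b^j$ for hub $j$ and for the learners of the conveyor below it.
The ratios $a_{ik}(t)/s_i$ take values in a finite set of rationals that does not depend on $L$.
After clearing denominators, Lemma~\ref{lem:simple} yields a sequence of simple graphs on $O(b^L)$ agents, with a constant independent of $L$.
Taking $L$ as large as $n$ allows, we obtain $\Gamma_n(\nu)=O(n^{-\log\Lambda/\log b})$.
As $\ell\to\infty$, the ratio $\log\Lambda/\log b$ tends to $\beta\log r/\log q>\beta$.
Fixing $\ell$ large enough finishes the proof.
\end{proof}

\subsection{Discussions: Directed Graphs and Multiple Truths}\label{sec:disc}
For a fixed directed graph, $\Psi(t,s)=\exp(-\log(t/s)(I-E^{-1}B))$, and Lemma~\ref{lem:transfer} gives every exponent below $\nu$.
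The bound $O(t^{-\nu})$ stated in~\cite[Theorem 2.1]{wang} can fail by a logarithm because of Jordan blocks, whose effect is familiar from reinforced processes~\cite{yang}.
Let learner $2$ listen to itself and the truth, let learner $3$ listen to itself and learner $2$, and start both at $1$.
Then $\nu=1/2$ and $x_2(t)=\prod_{s\le t}(1-\frac1{2s})$, while $x_3/x_2$ grows by $1/(2t-1)$ at step $t$.
Hence $x_3(t)=\Theta(t^{-1/2}\log t)$.

For changing directed graphs, even gap $1$ allows an exponentially small exponent.
Take a learner $o$ and two chains of $k$ learners each.
At even times, $o$ and the first chain form a directed path from $o$ to the truth, and the second chain listens to $o$.
At odd times the chains exchange roles.
Both graphs are acyclic, so both have gap $1$.
Let $\bar P$ be the average of the two matrices $B$, and let $v$ equal $1-2^{i-k-1}$ at the $i$-th learner of either chain, with $i=0$ for $o$.
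Then $\bar Pv\ge v-2^{-k-1}\xi\ge(1-2^{-k})v$.
Two steps from time $t$ multiply $\tilde x$ by $I-\frac2t(I-\bar P)+O(t^{-2})$, so all-one initial opinions give $\|x(t)\|=\Omega(t^{-2^{-k}})$ with $n=2k+2$.
Thus the symmetry assumption cannot be dropped from Theorem~\ref{th:main}.

With several truths holding different opinions, consider the distance of each learner to their convex hull.
By convexity, these distances satisfy \eqref{eq:model} with ``$\le$'' in the first equation, once the truths are merged into one vertex.
They therefore obey the bounds of Theorem~\ref{th:main} whenever the merged graphs satisfy its hypotheses.

\section{Conclusion}
We extended the spectral convergence theorem for increasing self-confidence from a fixed network to arbitrarily changing undirected networks.
The root $\gamma(\nu)$ of \eqref{eq:F} plays two roles.
Above the critical gap it is a convergence exponent valid for any number of agents, and below the critical gap it is the power of $n$ at which the worst exponent decays.
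We have not determined the optimal exponent for simple graphs with $\nu\ge1-1/\sqrt2$, and our bounds at $\nu_c$ differ by a factor $(\log\log n)^2$.
The corresponding question for consensus without a truth also remains open.

\end{document}
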